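# A Short Proof of the Localized Rate for Tree Pruning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rule of Galbraith and Kpotufe for pruning a dyadic classification tree when the training data come from two distributions with different marginals. Their main theorem bounds the target excess risk through a transfer exponent localized to the decision boundary. We derive this rate from one application of Hoeffding's inequality at a single query point and one packing argument, without an oracle classifier or a bound on the regression error. The printed statement needs a small correction, as we show by example: either its sample-size threshold must depend on the distributions, or its critical margin level must include a logarithm. We prove both corrected forms, with the rate and the algorithm unchanged.

## 1 Introduction

Pruning a classification tree amounts to deciding, at each query point, how large a neighbourhood should vote. The decision is harder under *covariate shift*, where much of the data comes from a source $P$ whose marginal differs from that of the target $Q$. Galbraith and Kpotufe [7] make it by *Intersecting Confidence Intervals* (ICI). Their main result [7, Theorem 5] says that the resulting classifier adapts to how well $P$ covers $Q$ near the unknown decision boundary.

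Their proof compares the level chosen by ICI with an oracle level. This comparison uses concentration over all cells of the tree and a case analysis around the level where bias and variance balance. The risk at the oracle level is then bounded using a tail integration, a Chernoff bound, and a graph colouring that distributes enlarged cells among grids. Localization requires running the argument again at a second level.

We avoid these steps by following only the predicted label. Suppose the regression function exceeds $1/2$ by $m$ at a point $x$. It then exceeds $1/2$ by $m/2$ on a ball around $x$ of radius of order $m^{1/\alpha}$, where $\alpha$ is the smoothness. While the algorithm stays inside this ball, it is very unlikely to stop with the wrong label. It stops with the right label once it has collected about $m^{-2}\log n$ observations. Its error probability at $x$ is therefore at most a constant times

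$$\frac{\log n}{m^2\cdot(\text{expected number of observations in the ball})}.$$

Integrating this bound over bands of margin values gives the theorem.

### 1.1 Background and Related Work

ICI goes back to [8, 12]. Related adaptive nearest-neighbour rules for transfer learning are studied in [3, 11, 14]. The setting, algorithm and rate below are those of [7], as is the division of the space at a margin level $\epsilon$. We know of no other proof of their theorem. The recent work [5] develops related discrepancy measures for regression with ensembles of partitions.

The closest precedent for our method is the work of Balsubramani, Dasgupta, Freund and Moran [2], which builds on [4]. They grow a ball until its vote is significant, and bound the error at a point through the product of a mass and a squared margin. Cai and Wei [3] use a similar stopping rule. Lemma 3 carries the idea of [2] over to ICI, in a form that can be integrated directly.

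Integrals of reciprocal ball masses were proposed as a measure of shift in [13]. Bounding them by a covering is a classical device, as is bounding the inverse moment of a count [9]. Lemma 4 modifies one half of the proof of [7, Proposition 9]: integrating over grid cells, instead of the balls that enclose them, removes the doubling assumption made there. No result of [7] is used in our proofs.

### 1.2 Paper Outline

Section 2 gives the assumptions. Section 3 describes the algorithm, states the theorem, and compares it with the statement in [7]. Section 4 contains the complete proof. Appendix A, which the proof does not use, shows why a correction is needed.

## 2 Problem Setup and Notation

Let $\mathcal X=[0,1]^D$ carry the $\ell_\infty$ metric, with open balls $B(x,r)$. We observe $n=n_P+n_Q$ independent pairs $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, of which $n_P$ have law $P$ and $n_Q$ have law $Q$. We assume $\max(n_P,n_Q)\ge2$. The marginals are $P_X$ and $Q_X$, the support of $Q_X$ is $\mathcal X_Q$, and $\mathbf X=(X_1,\dots,X_n)$. The measure

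$$\mu=n_PP_X+n_QQ_X$$

gives the expected number of observations in a set.

Both laws have the same regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$. Write $f^*=\mathbb 1\{\eta\ge1/2\}$ for the Bayes classifier and $M=|\eta-1/2|$ for the margin. The **excess risk** of a classifier $f$ under $Q$ is [6, Theorem 2.2]

$$\mathcal E(f)=2\int M(x)\,\mathbb 1\{f(x)\ne f^*(x)\}\,Q_X(dx).\tag{1}$$

### 2.1 Assumptions on the Regression Function

We assume Hölder continuity and Tsybakov's noise condition [1]: for all $x,x'\in\mathcal X$ and $t>0$,

$$|\eta(x)-\eta(x')|\le C_\alpha\|x-x'\|_\infty^\alpha,\qquad Q_X(M\le t)\le C_\beta t^\beta.\tag{2}$$

Here $0<\alpha\le1$ and $\beta\ge0$. Without loss of generality, $C_\alpha\ge1$.

### 2.2 Relating the Source to the Target

**Definition 1.** An **$r$-grid** of a closed set $S\subset\mathcal X_Q$ is a family $\Xi$ of Borel subsets of $\mathcal X$ whose traces on $S$ partition $S$, such that each $E\in\Xi$ has a centre $x_E\in S$ with $B(x_E,r)\subset E\subset B(x_E,2r)$.

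Fix a constant $C_{\gamma^*}$. A number $\gamma\ge0$ is an **aggregate transfer exponent on $S$** if

$$\sum_{E\in\Xi}\frac{Q_X(E)}{P_X(E)}\le C_{\gamma^*}\,r^{-\gamma}\quad\text{for all }0<r<1\text{ and all }r\text{-grids }\Xi\text{ of }S.\tag{3}$$

**Definition 2.** The **transfer class** $\mathcal T$ consists of the pairs $(P,Q)$ as above such that:

- condition (2) holds;
- for $0<r\le1$, the set $\mathcal X_Q$ is covered by at most $C_dr^{-d}$ balls of radius $r$;
- the finite number $\gamma^*$ is an aggregate transfer exponent on $\mathcal X_Q$.

We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ depending only on the parameters of $\mathcal T$.

**Definition 3.** For $\epsilon>0$, the **localized exponent** $\gamma(\epsilon)$ is the least aggregate transfer exponent in $[0,\gamma^*]$ on $\mathcal X_Q\cap\{M\le\epsilon\}$. If there is none, we set $\gamma(\epsilon)=\gamma^*$.

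In [7] the localized exponent is treated as non-decreasing and right-continuous. When it is non-decreasing, the last convention never applies. We need neither property.

## 3 Overview of Results

### 3.1 Tree-Based Classification

For a dyadic level $r=2^{-i}$, let $A_r(x)$ be the dyadic cube of side $r$ containing $x$. Its **envelope** is $\tilde A_r(x)=\bigcup_{y\in A_r(x)}B(y,r)$. The envelopes of $x$ increase with $r$ and satisfy

$$B(x,r)\subset\tilde A_r(x)\subset B(x,2r).\tag{4}$$

With $x$ fixed, let $N_r$ be the number of observations in $\tilde A_r(x)$ and let $\hat\eta_r$ be their mean label. Put

$$\hat\sigma_r=c_n/\sqrt{N_r},\qquad c_n=\tfrac12+\sqrt{\log n}.$$

An empty envelope has $\hat\eta_r=0$ and $\hat\sigma_r=\infty$. We will use only that $\log n\le c_n^2\lesssim\log n$.

**Algorithm 1** (from [7]). Given $x$ and a starting level $r_0\le1/2$, visit $r=r_0,2r_0,\dots,1/2$ in turn, maintaining

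$$\hat\eta^-=\max_{r_0\le s\le r}(\hat\eta_s-2\hat\sigma_s),\qquad\hat\eta^+=\min_{r_0\le s\le r}(\hat\eta_s+2\hat\sigma_s).$$

1. If $\hat\eta^+\le\hat\eta^-$, stop with $\hat\eta=(\hat\eta^-+\hat\eta^+)/2$.
2. Otherwise, if $1/2\notin[\hat\eta^-,\hat\eta^+]$ or $r=1/2$, stop with $\hat\eta=\hat\eta_r$.

On stopping, return $\hat f(x)=\mathbb 1\{\hat\eta\ge1/2\}$.

### 3.2 Main Result: The Localized Rate

Write

$$a(\gamma)=\frac{\alpha(\beta+1)}{2\alpha+\alpha\beta+\gamma},\qquad\psi(k,\gamma)=\Big(\frac{\log k}{k}\Big)^{a(\gamma)}.$$

For $k\le1$ we set $\psi(k,\gamma)=\infty$, so that such a sample drops out of the bound below. The **critical level** of [7] is

$$\epsilon_n=\inf\Big\{\epsilon>0:\ \frac1{n_P}\,\epsilon^{-1-\gamma^*/\alpha}\le\psi(n_P,\gamma(\epsilon))\Big\}.\tag{5}$$

The display in [7, Theorem 5] has a stray minus sign in the exponent; (5) is the form used in its proof.

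**Theorem 1 (Adaptive Localized Rate).** *There is a constant $C=C(\mathcal T)$ such that, for every $(P,Q)\in\mathcal T$ and every starting level $r_0$, the bound*

$$\mathbb E\,\mathcal E(\hat f)\le C\min\big\{\psi(n_P,\gamma(\epsilon)),\ \psi(n_Q,d)\big\}+C\,r_0^{\alpha(\beta+1)}\tag{6}$$

*holds in each of the following cases.*

*(a) At all sample sizes, for every $\epsilon>0$ such that*

$$\frac{\log n_P}{n_P}\,\epsilon^{-1-\gamma^*/\alpha}\le\psi(n_P,\gamma(\epsilon)).\tag{7}$$

*(b) For $\epsilon=\epsilon_n$, once $\max(n_P,n_Q)\ge C_1$, where $C_1$ depends on $\mathcal T$ and $(P,Q)$.*

The choice $\epsilon=1$ always satisfies (7), so (a) includes the global adaptive rate [7, Theorem 3].

**Remark 1 (The starting level).** The statement in [7] leaves $r_0$ unspecified, and its proof takes $r_0$ to lie below the oracle level. This says precisely that the last term of (6) is at most the first, so it can be omitted.

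Concretely, the term is absorbed whenever $r_0\le n^{-1/\kappa}$, where $\kappa=2\alpha+\alpha\beta+\min(\gamma(\epsilon),d)$. Thus $r_0\le n^{-1/2}$ suffices if $\kappa\ge2$, and $r_0\le1/n$ suffices if $\kappa\ge1$. The parameter-free choice $r_0\le n^{-\log n}$ works for every class once $\log n\ge1/(2\alpha)$, without the hypothesis $\alpha+d>1$ of [7].

The term cannot be omitted for arbitrary $r_0$. Take $\beta=0$, uniform marginals on $[0,1]$, and $\eta(x)=\frac12+\frac14r_0^\alpha\sin(2\pi x/r_0)$. Every classifier that is constant on the leaves then has excess risk of order $r_0^\alpha$.

**Remark 2 (The printed statement).** Theorem 5 of [7] asserts (b) with $C_1$ depending on $\mathcal T$ alone. The next proposition shows that this is false. Part (a) is the form that holds uniformly over $\mathcal T$, and it appears to be the intended one: rearranging (7) gives exactly the sample-size condition that the authors state in [7, Remark 5].

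**Proposition 2.** *There are a class $\mathcal T$ with $\alpha+d>1$ and pairs $(P^{(n)},Q^{(n)})\in\mathcal T$ such that, for $n_P=n\to\infty$, $n_Q=0$ and any starting levels $r_0\le1/4$,*

$$\mathbb E\,\mathcal E(\hat f)\ge\big(\tfrac1{16}-o(1)\big)\,\psi(n,\gamma(\epsilon_n))\,\log n.$$

## 4 Analysis Details

### 4.1 Main Tools

We use Hoeffding's inequality [10]: if $\bar Y$ is the mean of $N$ independent $[0,1]$-valued variables and $u>0$, then $\mathbb P(\bar Y\le\mathbb E\bar Y-u)\le e^{-2Nu^2}$. For $t>0$, define

$$\rho(t)=\frac14\Big(\frac{t}{2C_\alpha}\Big)^{1/\alpha}.$$

**Lemma 3 (Error at a point).** *If $M(x)\ge t$ and $\rho(t)\ge r_0$, then*

$$\mathbb P\big(\hat f(x)\ne f^*(x)\big)\lesssim\frac{\log n}{M(x)^2\,\mu(B(x,\rho(t)))}.$$

*Proof.* Put $m=M(x)$ and suppose $\eta(x)=\frac12+m$; the other case is symmetric. Let $r$ be the dyadic level in $[\rho(t),2\rho(t))$, so that $r_0\le r<1/2$. By (2) and (4), we have $\eta\ge\frac12+\frac m2$ on $\tilde A_s(x)$ for every level $s\le r$.

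Condition on $\mathbf X$, and consider the inequalities

$$\hat\eta_s+2\hat\sigma_s>\tfrac12+\tfrac m2,\qquad r_0\le s\le r.\tag{8}$$

For an empty envelope the inequality is trivial. For a non-empty one, Hoeffding's inequality shows that it fails with probability at most $e^{-8c_n^2}\le n^{-8}$. Nested envelopes select at most $n$ distinct non-empty subsamples. Hence all of (8) holds with probability at least $1-n^{-7}$.

Suppose that (8) holds and that $N_r\ge64c_n^2/m^2$, that is, $4\hat\sigma_r\le m/2$. Then $\hat\eta^+>\frac12$ up to level $r$, and $\hat\eta_r-2\hat\sigma_r>\frac12$. Let $s\le r$ be the first level with $\hat\eta_s-2\hat\sigma_s>\frac12$. Before level $s$ we have $\hat\eta^-\le\frac12<\hat\eta^+$, so the algorithm continues. At level $s$ the numbers $\hat\eta^-,\hat\eta^+,\hat\eta_s$ all exceed $\frac12$, so it stops and returns $1=f^*(x)$. Since $N_r\le n$, we conclude that

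$$\mathbb P\big(\hat f(x)\ne f^*(x)\mid\mathbf X\big)\le n^{-7}+\mathbb 1\{N_r<64c_n^2/m^2\}\lesssim\frac{\log n}{m^2(1+N_r)}.$$

Finally, $N_r$ is a sum of independent indicators, so $\mathbb E\,u^{N_r}\le e^{-(1-u)\mathbb EN_r}$ for $0\le u\le1$. Therefore

$$\mathbb E\frac1{1+N_r}=\int_0^1\mathbb E\,u^{N_r}\,du\le\frac1{\mathbb EN_r}\le\frac1{\mu(B(x,\rho(t)))},$$

where the last step uses (4). ∎

**Lemma 4 (Integration).** *For $\epsilon>0$ and $0<\rho\le1$,*

$$\int_{\{M\le\epsilon\}}\frac{Q_X(dx)}{\mu(B(x,\rho))}\lesssim\min\Big\{\frac{\rho^{-\gamma(\epsilon)}}{n_P},\ \frac{\rho^{-d}}{n_Q}\Big\}.$$

*Proof.* By Definition 3, $\gamma(\epsilon)$ is an aggregate transfer exponent on a set $S$ equal to $\mathcal X_Q\cap\{M\le\epsilon\}$ or to $\mathcal X_Q$. Put $s=\rho/4$, and take a maximal set $z_1,\dots,z_J\in S$ with mutual distances at least $2s$. The balls $B(z_j,s)$ are disjoint, and the balls $B(z_j,2s)$ cover $S$.

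Start from $E_j=B(z_j,s)$, and add each remaining point of $S$ to the first $E_j$ whose centre is at distance less than $2s$ from it. This gives an $s$-grid of $S$ in which $E_j\subset B(x,\rho)$ for every $x\in E_j$. The integral is therefore at most

$$\sum_{j=1}^J\frac{Q_X(E_j)}{\mu(E_j)}\le\min\Big\{\frac{C_{\gamma^*}s^{-\gamma(\epsilon)}}{n_P},\ \frac J{n_Q}\Big\}.$$

A ball of radius $s$ contains at most one $z_j$, so $J\le C_ds^{-d}$. The constants are uniform in $\epsilon$ because $\gamma(\epsilon)\le\gamma^*$. ∎

### 4.2 Proof of Theorem 1

Define $t_0$ by $\rho(t_0)=r_0$. By (1) and (2), the region $\{M\le t_0\}$ contributes at most $2C_\beta t_0^{\beta+1}\lesssim r_0^{\alpha(\beta+1)}$ to $\mathbb E\,\mathcal E(\hat f)$.

Let $\Delta(t,\epsilon)$ be the contribution of the band $\{\max(t,t_0)<M\le\epsilon\}$. For all $t,\epsilon>0$,

$$\Delta(0,t)\lesssim t^{\beta+1},\qquad\Delta(t,\epsilon)\lesssim\log n\cdot\min\Big\{\frac{t^{-1-\gamma(\epsilon)/\alpha}}{n_P},\ \frac{t^{-1-d/\alpha}}{n_Q}\Big\}.\tag{9}$$

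The first bound follows from the noise condition. For the second, we may assume $t\ge t_0$, since the right side decreases in $t$. We may also assume $t<1/2$, since otherwise the band is empty. Now insert Lemma 3 into (1), use $1/M\le1/t$, and apply Lemma 4. As $t<1$, the bound remains true with $\gamma^*$ in place of $\gamma(\epsilon)$.

Let $R$ be the minimum in (6). It remains to show that $\Delta(0,1)\lesssim R$. Write $R=\psi(k,g)$, where $(k,g)$ is $(n_P,\gamma(\epsilon))$ or $(n_Q,d)$.

We first replace $\log n$ by $\log k$. Both exponents in the minimum lie in $[a_0,1]$, where $a_0=a(\max(\gamma^*,d))$. Also $j^{-2}\le(\log j)/j\le j^{-1/2}$ for $j\ge2$. Thus $k^{-2}\le R\le\max(n_P,n_Q)^{-a_0/2}$, which gives $\log n\lesssim\log k$.

Now choose $t=R^{1/(\beta+1)}$, so that

$$t^{\beta+1}=\frac{\log k}{k}\,t^{-1-g/\alpha}=R.$$

If $(k,g)=(n_Q,d)$, then (9) gives $\Delta(0,1)\le\Delta(0,t)+\Delta(t,1)\lesssim R$, which proves both parts. If $(k,g)=(n_P,\gamma(\epsilon))$, then (9) gives

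$$\Delta(0,1)\le\Delta(0,t)+\Delta(t,\epsilon)+\Delta(\epsilon,1)\lesssim R+\Delta(\epsilon,1),$$

and only the last band is left.

**Part (a).** By (9) and (7),

$$\Delta(\epsilon,1)\lesssim\frac{\log n_P}{n_P}\,\epsilon^{-1-\gamma^*/\alpha}\le R.$$

**Part (b).** We cut the last band once more. Let $\gamma_0=\inf_{\epsilon>0}\gamma(\epsilon)$. If $\gamma_0=\gamma^*$, then $\gamma(\cdot)$ is constant, and (a) with $\epsilon=1$ gives the claim. Otherwise fix $\epsilon'$, independent of the sample sizes, with $\gamma(\epsilon')$ so close to $\gamma_0$ that

$$\theta:=\frac{\alpha+\gamma(\epsilon')}{2\alpha+\alpha\beta+\gamma^*}<\frac{\alpha+\gamma_0}{2\alpha+\alpha\beta+\gamma_0}=1-a(\gamma_0).$$

Every $\epsilon$ in the set (5) satisfies $\epsilon^{-1-\gamma^*/\alpha}\le n_P\,\psi(n_P,\gamma^*)$. Hence $\epsilon_n\ge n_P^{-\alpha/(2\alpha+\alpha\beta+\gamma^*)-o(1)}$ as $n_P\to\infty$. By (9),

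$$\Delta(\epsilon_n,1)\le\Delta(\epsilon_n,\epsilon')+\Delta(\epsilon',1)\lesssim\frac{\log n_P}{n_P}\Big(\epsilon_n^{-1-\gamma(\epsilon')/\alpha}+(\epsilon')^{-1-\gamma^*/\alpha}\Big)\le n_P^{\theta-1+o(1)}.$$

For large $n_P$, the right side is at most $n_P^{-a(\gamma_0)}\le R$. Since $\log n\lesssim\log n_P$ in the present case, $n_P$ is large whenever $\max(n_P,n_Q)$ is. ∎

## A An Example Requiring the Logarithm

Here we prove Proposition 2. We place a target atom where the source supplies slightly too few observations for a significant vote. Next to it we place a heavy source atom with the opposite Bayes label.

**Construction.** Take $D=d=1$, $\alpha=\frac12$, $\beta=0$ and $\gamma^*=2$, with constants $C_\alpha=2$, $C_\beta=1$, $C_d=3$ and $C_{\gamma^*}=13$. Set

$$\psi=\psi(n,1)=\Big(\frac{\log n}n\Big)^{1/4},\qquad m=2(n\psi)^{-1/5},\qquad h=m^2,\qquad p=\frac{\log n}{nm^2},\qquad w=\frac p{h^2}.$$

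Then $m=n^{-3/20+o(1)}$, $p=n^{-7/10+o(1)}$ and $w=n^{-1/10+o(1)}$. We take $n$ large enough that all three are below $1/4$. With $U$ the uniform law on $[\frac12,1]$, let

$$P_X=p\,\delta_0+(\tfrac12-p)\,\delta_h+\tfrac12U,\qquad Q_X=w\,\delta_0+(1-w)U.$$

Let $\eta$ interpolate linearly between the values $\frac12+m,\ \frac12-m,\ \frac12,\ \frac12$ at the points $0,\ h,\ 2h,\ 1$.

**Membership in $\mathcal T$.** We have $|\eta(x)-\eta(y)|\le\min\{2m,\,2|x-y|/m\}\le2|x-y|^{1/2}$. The noise and covering conditions are immediate.

Consider an $r$-grid of $\mathcal X_Q=\{0\}\cup[\frac12,1]$ or of $[\frac12,1]$. Its centres are at least $r$ apart, so it has at most $2/r$ cells. Each cell satisfies

$$\frac{Q_X(E)}{P_X(E)}\le2+\frac{w\,\mathbb 1\{0\in E\}}{P_X(E)}.$$

There are three ways in which a cell can contain $0$.

- Its centre is in $[\frac12,1]$. Then $r>\frac14$, so $P_X(E)\ge\frac14$.
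- Its centre is $0$ and $r>h$. Then $P_X(E)\ge\frac12$.
- Its centre is $0$ and $r\le h$. Then $w/P_X(E)\le w/p\le r^{-2}$.

The sum in (3) is therefore at most $12/r$ for grids of $[\frac12,1]$, and at most $12/r+r^{-2}\le13r^{-2}$ for grids of $\mathcal X_Q$. Thus $(P,Q)\in\mathcal T$.

**The critical level.** For $0<\epsilon<m$ we have $\mathcal X_Q\cap\{M\le\epsilon\}=[\frac12,1]$, so $\gamma(\epsilon)\le1$. For $r\le\frac18$, a grid of this interval has at least $1/(8r)$ cells, each with mass ratio $2(1-w)\ge1$. Hence $\gamma(\epsilon)=1$.

In this range of $\epsilon$, the inequality in (5) reads $\epsilon\ge m/2$. It follows that $\epsilon_n=m/2$ and $\gamma(\epsilon_n)=1$. Keeping the minus sign printed in [7] would only decrease $\epsilon_n$, leaving $\gamma(\epsilon_n)=1$.

**The algorithm errs at $0$.** The envelopes of $x=0$ are the intervals $[0,2r)$. At every level with $2r\le h$, the envelope contains just the $N$ observations at $0$, and $N=(1+o_{\mathbb P}(1))np$. At these levels,

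$$\sqrt N\,\big|\hat\eta_r-\tfrac12\big|=m\sqrt N+O_{\mathbb P}(1)=(1+o_{\mathbb P}(1))\sqrt{\log n}.$$

With probability tending to one this is less than $2c_n$, so the algorithm passes all of these levels.

At the first visited level with $2r>h$, the envelope contains exactly the observations at $0$ and at $h$. There are $(\frac12+o_{\mathbb P}(1))n$ of them, and a vanishing fraction lie at $0$. Consequently

$$\hat\eta_r=\tfrac12-(1+o_{\mathbb P}(1))\,m,\qquad\hat\sigma_r=o_{\mathbb P}(m).$$

With probability tending to one, $\hat\eta^-$, $\hat\eta^+$ and $\hat\eta_r$ are then all below $\frac12$, and the algorithm returns $0\ne f^*(0)$. By (1),

$$\mathbb E\,\mathcal E(\hat f)\ge(1-o(1))\,2mw=(1-o(1))\,\frac{2\log n}{nm^5}=\big(\tfrac1{16}-o(1)\big)\,\psi\log n.\qquad∎$$
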